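# A Kraft Inequality for the Quantitative Resilience of Linear Driftless Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear driftless system with $n$ states and $n+k$ actuators of bounded amplitude has a quantitative resilience $r_j$ for the loss of control over each single actuator $j$. This paper asks which values of these numbers can be guaranteed together. Let $k\ge2$ and $\varepsilon_j=2r_j/(1+r_j)$. We prove that every controllable system satisfies $\sum_j\varepsilon_j^{(k-1)/2}\le C_k$. The constant is explicit, of order $k^{3/2}$, independent of $n$, and optimal within a factor $(k+1)/2$. Conversely, any list of lower bounds with $\sum_j(2\varepsilon_j)^{(k-1)/2}\le1$ is met by some control matrix. If the failing actuator is drawn from a distribution of entropy $H$, the least expected logarithm of the worst-case slowdown is therefore $2H/(k-1)$, up to an absolute additive constant. For $k=2$ we characterize the feasible lists exactly. The main tool is a comparison theorem that extends averaging over the sphere to symmetric matrices with at most $k$ positive eigenvalues.

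## 1 Introduction

A few spare actuators often have to cover for all the others. We study this sharing under a *loss of control authority*, where one actuator produces arbitrary admissible inputs that the controller can read but cannot change. Bouvier, Xu and Ornik [1] measure the damage by the *quantitative resilience*, the worst ratio between the times needed to reach a target before and after the malfunction. They compute it for a given driftless system, and extend the computation to integrators in [3].

Both examples of [1] produce a vector with one resilience per actuator, and these vectors are far from constant. In the opinion dynamics example the entries range from $0.02$ to $0.91$. This suggests the converse question: which such vectors can a designer guarantee? Unequal guarantees are natural, since actuators are not equally likely to fail. The design theory of [2] concerns inputs of bounded energy, and decides whether a system is resilient without measuring delays.

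If all actuators are to be equally resilient, the question reduces to the entrywise approximation of the identity by a matrix of low rank. That problem was posed by Pinkus [4], related to equiangular lines by Melkman [5], and studied by Alon [6]. The case of rank two is treated in [7]. These works use a single tolerance. Applying such a bound to each group of comparable resiliences loses a factor equal to the number of groups, which is unbounded.

Two geometric methods come closer. The density method of Blichfeldt [8], adapted to the sphere by Rankin [9], gives good constants but needs a positive semidefinite matrix, which a control system does not provide. The cap-volume estimate of Naszódi, Nazarov and Ryabogin [10] needs no such assumption and can be adapted to unequal tolerances. It relies on the reverse Santaló inequality, however, and gives a constant $e^{O(k)}$.

We obtain a polynomial constant by extending the density method to indefinite matrices. The proof runs the heat equation on the sphere and applies, at a maximum point, the comparison of trace and rank familiar from [5, 6]. Related ideas appear in work on the volume product: indefinite forms in Kuperberg [11], and heat flow in Nakamura and Tsuji [12].

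The paper makes four contributions, for systems with $k\ge2$ spare actuators that lose one actuator at a time. First, we prove the comparison theorem for indefinite matrices. Secondly, we deduce that the resiliences share a budget independent of the number of states, much as codeword lengths do in Kraft's inequality [13]. Thirdly, we prove a converse and derive an entropy formula for the best expected logarithmic slowdown. Finally, we solve the problem exactly for $k=2$. To our knowledge, unequal resilience requirements have not been studied before.

Section 2 states the problem and translates it into linear algebra. Section 3 proves the comparison theorem. Sections 4 and 5 give the necessary and the sufficient conditions, and Section 6 treats two spare actuators. Section 7 contains examples. Two technical lemmas are proved in the appendices.

*Notation:* We write $[N]:=\{1,\dots,N\}$ and $x_+:=\max\{x,0\}$. For $\alpha>0$ we set $\|x\|_\alpha:=(\sum_j|x_j|^\alpha)^{1/\alpha}$. The unit sphere of $\mathbb R^k$ is $\mathbb S^{k-1}$, and $\xi$ is the first coordinate of a uniform random point of $\mathbb S^{k-1}$. Logarithms are natural. For $k\ge2$,

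$$\alpha:=\frac{k-1}{2},\qquad \gamma_k:=\frac{\sqrt\pi\,\Gamma\big(\frac{k+1}{2}\big)}{\Gamma\big(\frac k2\big)},\qquad C_k:=\frac{k+1}{2}\,\gamma_k .$$

## 2 Preliminaries and Problem Statement

Consider the system

$$\dot x(t)=\bar B\bar u(t),\qquad \bar B\in\mathbb R^{n\times N},\qquad \|\bar u(t)\|_\infty\le1,\tag{1}$$

with $n\ge1$ and measurable inputs. We always assume that it is controllable, i.e., $\operatorname{rank}\bar B=n$. The number of *spare actuators* is $k:=N-n=\dim\ker\bar B$.

Let $b$ be column $j$ of $\bar B$, and let $B$ gather the other columns. After the loss of actuator $j$ the dynamics are $\dot x=Bu+bw$, where $\|u(t)\|_\infty\le1$ and the undesirable input satisfies $|w(t)|\le1$. For a displacement $d\neq0$, the nominal reach time $T_N^*(d)$ is the least time in which (1) achieves $d$. The malfunctioning reach time is

$$T_M^*(d):=\sup_w\,\inf_u\Big\{T\ge0:\int_0^T \big(Bu(t)+bw(t)\big)\,dt=d\Big\}.$$

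**Definition** [1]**.** The *quantitative resilience* to the loss of actuator $j$ is $r_q(j):=\inf_{d\ne0}T_N^*(d)/T_M^*(d)$. The ratio is $0$ when $T_M^*(d)=\infty$.

Thus $1/r_q(j)$ is the worst-case slowdown caused by actuator $j$.

**Definition.** A *requirement* is a vector $r\in(0,1)^N$. It is *feasible with $k$ spare actuators*, where $k<N$, if some controllable system with $N-k$ states and $N$ actuators has $r_q(j)\ge r_j$ for all $j\in[N]$.

**Problem.** Determine which requirements are feasible with $k$ spare actuators.

To a requirement we associate

$$\rho_j:=\frac{1-r_j}{1+r_j},\qquad \varepsilon_j:=1-\rho_j=\frac{2r_j}{1+r_j},\tag{2}$$

so that $r_j\le\varepsilon_j\le2r_j$. The next proposition restates the formula for $r_q$ of [1, Section 6]. We include a short proof.

**Proposition 1.** *Let $r_j\in(0,1)$. Then $r_q(j)\ge r_j$ if and only if some $z\in\ker\bar B$ has $z_j=1$ and $|z_i|\le\rho_j$ for all $i\ne j$.*

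**Proof.** Let $\rho:=\min\{\|v\|_\infty:Bv=b\}$, with $\rho=\infty$ if there is no such $v$. The kernel condition says that $\rho\le\rho_j$. It therefore suffices to show that $r_q(j)$ equals $\hat r:=(1-\rho)/(1+\rho)$ if $\rho<1$, and equals $0$ otherwise.

Assume $\rho<1$ and let $v$ attain the minimum. If the nominal system achieves $d$ at time $T$, then averaging its input gives $d/T=Bu_0+bw_0$ with $\|u_0\|_\infty\le1$ and $|w_0|\le1$. The control $u(t):=\hat r(u_0+w_0v)-w(t)v$ has norm at most $(1-\rho)+\rho=1$. It produces the constant velocity $\hat r d/T$, so $r_q(j)\ge\hat r$. If $b=0$, then both reach times coincide and $r_q(j)=1=\hat r$.

Now let $b\ne0$, with $\rho$ arbitrary, and take $d=b$ and $w\equiv-1$. To arrive at time $T$, the average of $u$ must be mapped by $B$ to $(1+1/T)b$. Hence $(1+1/T)\rho\le1$. This is impossible if $\rho\ge1$, and otherwise forces $T\ge\rho/(1-\rho)$. In the latter case the nominal input $(v/\rho,1)$ achieves $b$ at time $\rho/(1+\rho)$. Therefore $r_q(j)\le\hat r$. ∎

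**Proposition 2.** *A requirement $r$ is feasible with $k$ spare actuators if and only if there is $M\in\mathbb R^{N\times N}$ with*

$$\operatorname{rank}M\le k,\qquad M_{jj}=1,\qquad |M_{ij}|\le\sqrt{\rho_i\rho_j}\quad(i\ne j).\tag{3}$$

**Proof.** If $r$ is feasible, let $z^{(j)}$ be the vector given by Proposition 1 for actuator $j$. The matrix with rows $z^{(j)}$ has rank at most $k$. Rescaling its rows and columns by $M_{ji}:=z^{(j)}_i\sqrt{\rho_i/\rho_j}$ gives (3).

Conversely, given $M$, define $z^{(j)}$ by the same formula. These vectors lie in a subspace of dimension $k$. Take any $\bar B\in\mathbb R^{(N-k)\times N}$ with this kernel and apply Proposition 1. ∎

If $k\le1$, then $M_{ij}M_{ji}=1$ for all $i,j$, so no requirement with $N\ge2$ is feasible. We assume $k\ge2$ from now on.

## 3 A Comparison Theorem for Indefinite Matrices

Let $G$ be the Gram matrix of unit vectors $z_1,\dots,z_N\in\mathbb R^k$. The maximum of $\sum_jF_j(\langle x,z_j\rangle)$ over $x\in\mathbb S^{k-1}$ is at least its mean, which is $\sum_j\mathbb EF_j(\xi)$. An indefinite $G$ provides no sphere over which to average. We show that the conclusion survives when the functions $F_j$ are even and convex.

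For a symmetric matrix $G$ we write $\nu(\lambda):=\sqrt{(\lambda^\top G\lambda)_+}$.

**Definition.** A set $S\subset[-1,1]^N$ *dominates* $G$ if for every $\lambda\in\mathbb R^N$ some $s\in S$ satisfies $\nu(\lambda)\le\langle\lambda,s\rangle$.

For instance, the Gram matrix above is dominated by the set of vectors $(\langle x,z_j\rangle)_j$ with $x\in\mathbb S^{k-1}$.

**Theorem 1.** *Let $k\ge2$. Let $G\in\mathbb R^{N\times N}$ be symmetric, with unit diagonal and at most $k$ positive eigenvalues, counted with multiplicity. If $S$ dominates $G$ and $F_1,\dots,F_N$ are even, convex and continuous on $[-1,1]$, then*

$$\sum_{j=1}^N\mathbb EF_j(\xi)\ \le\ \sup_{s\in S}\ \sum_{j=1}^NF_j(s_j).\tag{4}$$

**Proof.** Both sides of (4) are continuous under uniform convergence of the $F_j$. Bernstein polynomials on $[-1,1]$ preserve evenness and convexity. After adding a small multiple of $s^2$, we may thus assume that each $F_j$ is an even polynomial with $F_j''>0$ on $[-1,1]$.

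Let $F_j(s,t)$ solve

$$\partial_tF=LF:=(1-s^2)F''-(k-1)sF'$$

with initial value $F_j$. Primes denote derivatives in $s$. By Lemma 1 of Appendix A, $F_j(\cdot,t)$ remains an even polynomial with $F_j''>0$ on $[-1,1]$, and $F_j(0,t)\to\mathbb EF_j(\xi)$ as $t\to\infty$.

For $s\in[-1,1]^N$ and $t\ge0$, set $\lambda_j:=F_j'(s_j,t)$ and

$$\Phi(s,t):=\nu(\lambda)+\sum_j\big(F_j(s_j,t)-s_j\lambda_j\big),\qquad W(t):=\max_{s\in[-1,1]^N}\Phi(s,t).$$

*Step 1: the two ends of the flow.* At $t=0$, given $s$, choose $\tilde s\in S$ with $\nu(\lambda)\le\langle\lambda,\tilde s\rangle$. By convexity,

$$\Phi(s,0)\le\sum_j\big(F_j(s_j)+F_j'(s_j)(\tilde s_j-s_j)\big)\le\sum_jF_j(\tilde s_j).$$

So $W(0)$ is at most the right side of (4). On the other hand, $W(t)\ge\Phi(0,t)=\sum_jF_j(0,t)$, which tends to the left side of (4). It remains to prove that $W(t)\le W(0)$.

*Step 2: at a maximizer, $\nu(\lambda)>0$.* Fix $t$ and let $s$ maximize $\Phi(\cdot,t)$. Convexity gives $F_j(s_j,t)-s_j\lambda_j\le F_j(0,t)$. Thus $\nu(\lambda)=0$ would imply $\Phi(s,t)\le\Phi(0,t)$. But $G_{11}=1$, so for small $\delta>0$,

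$$\Phi\big((\delta,0,\dots,0),t\big)=\Phi(0,t)+\delta F_1''(0,t)+O(\delta^2)>\Phi(0,t).$$

Hence $\nu:=\nu(\lambda)>0$, and $\Phi$ is smooth near $(s,t)$.

*Step 3: optimality conditions.* The gradient of $\nu(\cdot)$ at $\lambda$ is $\sigma:=G\lambda/\nu$, and its Hessian is $(G-\sigma\sigma^\top)/\nu$. Note that $\langle\sigma,\lambda\rangle=\nu$. We have

$$\partial_{s_j}\Phi=(\sigma_j-s_j)F_j''.$$

Let $J:=\{j:|s_j|<1\}$. The first-order conditions give $\sigma_j=s_j$ for $j\in J$, and $s_j(\sigma_j-s_j)\ge0$ for $j\notin J$.

Let $D:=\operatorname{diag}\big(F_j''(s_j,t)\big)_{j\in J}$, and let $P$ be the principal submatrix of $G-\sigma\sigma^\top$ indexed by $J$. The Hessian of $\Phi$ in the coordinates of $J$ is $DPD/\nu-D$, and it is negative semidefinite. So every eigenvalue of $D^{1/2}PD^{1/2}$ is at most $\nu$.

For $h\in\mathbb R^N$ and $a\in\mathbb R$,

$$(h+a\lambda)^\top G(h+a\lambda)=h^\top(G-\sigma\sigma^\top)h+\big(\langle\sigma,h\rangle+a\nu\big)^2 .$$

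If $G-\sigma\sigma^\top$ were positive definite on a subspace of dimension $k$, this identity would make $G$ positive definite on a subspace of dimension $k+1$. Therefore $G-\sigma\sigma^\top$ has at most $k-1$ positive eigenvalues, and so do $P$ and $D^{1/2}PD^{1/2}$. Taking the trace of the last matrix gives

$$\sum_{j\in J}(1-s_j^2)F_j''\le(k-1)\nu.\tag{5}$$

*Step 4: at a maximizer, $\partial_t\Phi\le0$.* Differentiation gives

$$\partial_t\Phi=\sum_j\big(LF_j+(\sigma_j-s_j)(LF_j)'\big).$$

For $j\in J$, the summand equals $(1-s_j^2)F_j''-(k-1)\sigma_j\lambda_j$.

If $s_j=1$, then $\sigma_j\ge1$. Lemma 1 gives $LF_j=-(k-1)\lambda_j$ and $(LF_j)'\le-(k-1)\lambda_j$, so the summand is at most $-(k-1)\sigma_j\lambda_j$. By evenness the same bound holds if $s_j=-1$. Summing and using (5),

$$\partial_t\Phi\le\sum_{j\in J}(1-s_j^2)F_j''-(k-1)\langle\sigma,\lambda\rangle\le0.$$

*Step 5: conclusion.* Suppose that $W(T)>W(0)$, and pick $\eta>0$ with $W(T)-\eta T>W(0)$. The continuous function $\Phi(s,t)-\eta t$ attains its maximum over $[-1,1]^N\times[0,T]$ at a point with $t>0$. At this point $s$ maximizes $\Phi(\cdot,t)$ and $\partial_t\Phi\ge\eta$, which contradicts Step 4. ∎

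## 4 The Resilience Budget

We now apply Theorem 1 to the matrices of Proposition 2. The functions $F_j$ will be versions of the densities of Blichfeldt and Rankin, each with its own width.

**Definition.** The *cost* of $\varepsilon\in(0,1]$ is

$$f_k(\varepsilon):=\mathbb E\Big(1-\frac{1-\xi^2}{\varepsilon}\Big)_+,$$

and $f_k(0):=0$.

**Proposition 3.** *Let $k\ge2$, $N\ge1$ and $\rho\in(0,1)^N$. If $M$ satisfies (3), then $\sum_jf_k(1-\rho_j)\le1$.*

**Proof.** Let $G:=(M+M^\top)/2$. Its quadratic form vanishes on $\ker M$, which has codimension at most $k$. So $G$ has at most $k$ positive eigenvalues. Define

$$S:=\Big\{s:\ s_j^2=\rho_j+(1-\rho_j)y_j\ \text{ for some } y\ge0 \text{ with } \textstyle\sum_jy_j=1\Big\}\subset[-1,1]^N.$$

We claim that $S$ dominates $G$. For $\lambda\ne0$ put $A:=\sum_j\sqrt{\rho_j}\,|\lambda_j|$ and $Q:=\sum_j(1-\rho_j)\lambda_j^2>0$. By (3), $\lambda^\top G\lambda\le A^2+Q$.

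Take $y_j:=(1-\rho_j)\lambda_j^2/Q$, and give $s_j$ the sign of $\lambda_j$, or either sign if $\lambda_j=0$. Then $\lambda_js_j$ is the length of the planar vector

$$\Big(\sqrt{\rho_j}\,|\lambda_j|,\ (1-\rho_j)\lambda_j^2/\sqrt Q\Big).$$

These vectors sum to $(A,\sqrt Q)$. The triangle inequality gives $\langle\lambda,s\rangle\ge\sqrt{A^2+Q}\ge\nu(\lambda)$, which proves the claim.

The functions $F_j(s):=(s^2-\rho_j)_+/(1-\rho_j)$ are even and convex, and $\mathbb EF_j(\xi)=f_k(1-\rho_j)$. On $S$ we have $\sum_jF_j(s_j)=\sum_jy_j=1$. Theorem 1 concludes the proof. ∎

**Theorem 2.** *Consider a controllable system (1) with $k\ge2$ spare actuators, and let $\varepsilon_j:=2r_q(j)/(1+r_q(j))$. Then*

$$\sum_{j=1}^Nf_k(\varepsilon_j)\le1,\qquad\text{and consequently}\qquad\sum_{j=1}^N\varepsilon_j^{(k-1)/2}\le C_k.\tag{6}$$

*Both inequalities also hold for every feasible requirement.*

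**Proof.** Keep only the indices with $r_q(j)>0$, and choose $r_j\in(0,r_q(j))$ for each of them. The construction of Proposition 2, restricted to these rows and columns, gives a matrix satisfying (3). Apply Proposition 3 and let $r_j$ tend to $r_q(j)$. This proves the first inequality, since $f_k$ is continuous on $(0,1]$.

The second follows from $f_k(\varepsilon)\ge\varepsilon^\alpha/C_k$, proved in Lemma 2 of Appendix B. The last statement holds because both sums are nondecreasing in each $\varepsilon_j$. ∎

In terms of norms, (6) gives $\|\varepsilon\|_\alpha\le C_k^{1/\alpha}$. By Lemma 2 this bound is at most $8$ for every $k\ge2$, and it is $1+O(\log k/k)$ as $k\to\infty$.

**Remark 1.** Theorem 2 has a geometric form. Let $\pm y_1,\dots,\pm y_N$ be the vertices of a polytope of dimension $k\ge2$ in $\mathbb R^k$. Let $\rho_j$ be the largest number such that $\rho_jy_j$ lies in the convex hull of the $\pm y_i$ with $i\ne j$. By separation, some linear form equals $1$ at $y_j$ and has modulus at most $\rho_j$ at the other $y_i$. The same proof then gives $\sum_j(1-\rho_j)^{(k-1)/2}\le C_k$. This is the form in which our result improves the constant $e^{O(k)}$ obtainable by the method of [10].

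## 5 Design of Systems Meeting a Requirement

By Proposition 2, a requirement is feasible as soon as there are unit vectors $z_1,\dots,z_N\in\mathbb R^k$ with

$$\langle z_i,z_j\rangle^2\le\rho_i\rho_j\qquad(i\ne j).\tag{7}$$

We choose them by the greedy method of coding theory, serving the most demanding actuators first.

**Theorem 3.** *Let $2\le k<N$, and let a requirement be ordered so that $\varepsilon_1\ge\dots\ge\varepsilon_N$. It is feasible with $k$ spare actuators if*

$$\sum_{i<j}(\varepsilon_i+\varepsilon_j)^\alpha\le1\qquad\text{for every } j\in[N].\tag{8}$$

*In particular, it is feasible in each of the following cases:*

1. *$\|\varepsilon\|_\alpha\le1/2$;*
2. *$k\ge3$ and $\|\varepsilon\|_\alpha+\max_jj^{1/\alpha}\varepsilon_j\le1$.*

**Proof.** Suppose that $z_1,\dots,z_{j-1}$ are chosen, and draw $z_j$ uniformly from $\mathbb S^{k-1}$. By Lemma 2, condition (7) fails for a given $i<j$ with probability

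$$\mathbb P\big(1-\xi^2<1-\rho_i\rho_j\big)<(1-\rho_i\rho_j)^\alpha\le(\varepsilon_i+\varepsilon_j)^\alpha.$$

By (8) these probabilities sum to less than $1$, so a valid $z_j$ exists.

In case 1, (8) follows from $\varepsilon_i+\varepsilon_j\le2\varepsilon_i$ for $i<j$. In case 2 we have $\alpha\ge1$, and (8) follows from Minkowski's inequality. ∎

The set of feasible requirements thus lies between the balls $\|\varepsilon\|_\alpha\le1/2$ and $\|\varepsilon\|_\alpha\le1+O(\log k/k)$, for every number of states. When a requirement is spread over many scales, the term $\max_jj^{1/\alpha}\varepsilon_j$ is small. Case 2 then brings the inner radius close to $1$ as well.

We next show that the constant of Theorem 2 is nearly optimal for each $k$, even if all the required resiliences are small.

**Proposition 4.** *For every $k\ge2$ and $\delta>0$ there are $N>k$ and a requirement, feasible with $k$ spare actuators, such that $\max_jr_j<\delta$ and $\sum_j\varepsilon_j^\alpha\ge(1-\delta)\gamma_k$. Hence $C_k$ exceeds the best constant in (6) by a factor of at most $(k+1)/2$.*

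**Proof.** Fix a small $\phi>0$. By Vitali's covering theorem, the projective space $\mathbb S^{k-1}/\{\pm1\}$ contains finitely many disjoint closed balls, with centers $\pm z_j$ and angular radii $\phi_j<\phi$, whose total normalized measure is at least $1-\phi$. For small $\phi$ there are more than $k$ of them.

Set $\rho_j:=\cos^2\phi_j$. Disjointness gives

$$|\langle z_i,z_j\rangle|\le\cos(\phi_i+\phi_j)\le\cos\phi_i\cos\phi_j,$$

which is (7). By Lemma 2, ball $j$ has measure $\mathbb P(1-\xi^2<\varepsilon_j)\le\varepsilon_j^\alpha/(\gamma_k\cos\phi)$. Therefore $\sum_j\varepsilon_j^\alpha\ge(1-\phi)\gamma_k\cos\phi$, while $r_j\le\sin^2\phi$. Take $\phi$ small enough. ∎

Kraft's inequality leads to Shannon's source coding theorem [13]. The same reasoning applies here, with the logarithm of the slowdown in the role of codeword length.

**Corollary 1.** *Let $2\le k<N$. Suppose that the actuator to be lost is $j$ with probability $\mu_j>0$, and let $H(\mu):=\sum_j\mu_j\log(1/\mu_j)$. Let $\Lambda(\mu)$ be the infimum of $\sum_j\mu_j\log(1/r_q(j))$ over controllable systems with $N$ actuators and $N-k$ states. Then*

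$$\frac{2H(\mu)}{k-1}-\log8\ \le\ \Lambda(\mu)\ \le\ \frac{2H(\mu)}{k-1}+\log4 .$$

**Proof.** For the lower bound we may assume that all $r_q(j)$ are positive. Jensen's inequality and Theorem 2 give $\sum_j\mu_j\log(\varepsilon_j^\alpha/\mu_j)\le\log C_k$. Divide by $\alpha$ and use $r_q(j)\le\varepsilon_j$ and $C_k^{1/\alpha}\le8$.

For the upper bound, the requirement $\varepsilon_j:=\mu_j^{1/\alpha}/2$ is feasible by Theorem 3. It has $r_j\ge\mu_j^{1/\alpha}/4$. ∎

## 6 Systems with Two Spare Actuators

For $k=2$ the problem has an exact answer. Given a requirement, define

$$\theta_{ij}:=\arccos\sqrt{\rho_i\rho_j}\in(0,\pi/2).$$

We use two classical results.

- The Blaschke–Santaló inequality [14]: if $K\subset\mathbb R^2$ is a convex body with $K=-K$ and polar body $K^\circ$, then their areas satisfy $|K|\,|K^\circ|\le\pi^2$.
- Supnick's theorem [15]: if a symmetric matrix satisfies $c_{ij}+c_{i'j'}\le c_{ij'}+c_{i'j}$ whenever $i<i'$ and $j<j'$, then $(1,3,5,\dots,6,4,2)$ is a cyclic order of least total cost.

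**Theorem 4.** *Let $N\ge3$ and $1>r_1\ge\dots\ge r_N>0$. This requirement is feasible with two spare actuators if and only if*

$$\theta_{1,2}+\sum_{j=1}^{N-2}\theta_{j,j+2}+\theta_{N-1,N}\le\pi.\tag{9}$$

**Proof.** We have $\theta_{ij}=g(-\log\rho_i-\log\rho_j)$ with $g(x):=\arccos e^{-x/2}$. The function $g$ is concave, because $g'(x)=1/(2\sqrt{e^x-1})$ decreases. Since the $\rho_j$ are sorted, Supnick's theorem applies to $(\theta_{ij})$. So (9) holds if and only if, after some relabeling of the actuators,

$$\sum_{j=1}^N\theta_{j,j+1}\le\pi,\qquad\text{with indices modulo }N.\tag{10}$$

*Sufficiency.* Assume (10). Place $N$ lines through the origin of $\mathbb R^2$ in this cyclic order, with consecutive gaps at least $\theta_{j,j+1}$ and summing to $\pi$. Let $\phi_j:=\arccos\sqrt{\rho_j}$, so that $\phi_i\le\theta_{ij}\le\phi_i+\phi_j$.

Two lines $i\ne j$ split the half-turn into two arcs. An arc made of one gap has length at least $\theta_{ij}$ by construction. Any other arc contains a gap adjacent to $i$ and a different gap adjacent to $j$, so its length is at least $\phi_i+\phi_j\ge\theta_{ij}$. Unit vectors along the lines therefore satisfy (7).

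*Necessity.* Let $\bar B$ meet the requirement. Write $\ker\bar B=\{(\langle v,y_i\rangle)_i:v\in\mathbb R^2\}$ with $y_i\in\mathbb R^2$. By Proposition 1, for each $j$ some linear form equals $1$ at $y_j$ and has modulus at most $\rho_j<1$ at the other $y_i$. Hence the $\pm y_j$ are the $2N$ vertices of a convex polygon. After relabeling and changing signs, they are $y_1,\dots,y_{2N}$ in counterclockwise order, with $y_{j+N}=-y_j$.

As $N\ge3$, the ray through $y_j$ meets the segment $[y_{j-1},y_{j+1}]$ at a point $\hat\rho_jy_j$ with $\hat\rho_j>0$. The linear form above shows that $\hat\rho_j\le\rho_j$. Define $v_j$ by $\langle v_j,y_{j\pm1}\rangle=\hat\rho_j$, so that $\langle v_j,y_j\rangle=1$. Set

$$a_j:=\sqrt{\hat\rho_j}\,y_j,\qquad a_j^*:=v_j/\sqrt{\hat\rho_j},\qquad\beta_j:=\arccos\sqrt{\hat\rho_j\hat\rho_{j+1}}\ \ge\ \theta_{j,j+1}.$$

This rescaling makes the pairings between neighbors symmetric:

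$$\langle a_j^*,a_j\rangle=1,\qquad\langle a_j^*,a_{j+1}\rangle=\langle a_{j+1}^*,a_j\rangle=\cos\beta_j.\tag{11}$$

Let $e(\tau):=(\cos\tau,\sin\tau)$. Let $R_j$ be the linear map with $R_je(0)=a_j$ and $R_je(\beta_j)=a_{j+1}$. Its determinant $\Delta_j$ is positive.

The elliptic arc $R_je(\tau)$, $0\le\tau\le\beta_j$, joins $a_j$ to $a_{j+1}$. Its tangent line at $\tau$ is $\{x:\langle R_j^{-\top}e(\tau),x\rangle=1\}$. By (11), the dual arc $R_j^{-\top}e(\tau)$ joins $a_j^*$ to $a_{j+1}^*$. Consecutive arcs thus have a common tangent where they meet.

The $2N$ arcs lie in consecutive sectors, so they form a simple closed $C^1$ curve with piecewise positive curvature. This curve bounds a convex body $K=-K$, and the dual arcs bound $K^\circ$. Adding the areas of the sectors gives

$$|K|=\sum_{j=1}^N\Delta_j\beta_j,\qquad|K^\circ|=\sum_{j=1}^N\frac{\beta_j}{\Delta_j}.$$

By the Cauchy–Schwarz and Blaschke–Santaló inequalities, $\big(\sum_{j=1}^N\beta_j\big)^2\le|K|\,|K^\circ|\le\pi^2$. This proves (10). ∎

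For equal requirements, (9) becomes $\rho\ge\cos(\pi/N)$, which is the case considered in [7].

## 7 Numerical Examples

### 7.1 Three Spare Actuators

For $k=3$ the variable $\xi$ is uniform on $[-1,1]$. With $c:=\sqrt{1-\varepsilon}$,

$$f_3(\varepsilon)=\frac{(1-c)(1+2c)}{3(1+c)} .$$

The opinion dynamics example of [1] has two states and five channels, with slowdowns $(39.5,\ 26.3,\ 7.2,\ 7.2,\ 1.1)$. Its total cost is about $0.47$, out of a budget of $1$. The six axes of a regular icosahedron satisfy (7) with $\rho_j=1/\sqrt5$. They give a system with three states and $r_q(j)\ge0.38$ for all $j$, at a cost of about $0.93$. So the budget can be nearly exhausted by a small system.

Theorem 2 also rules out specifications before any design is attempted. A resilience of $0.9$ costs about $0.305$, and a resilience of $0.1$ costs about $0.047$. If two actuators must have resilience $0.9$, then at most eight others can have resilience $0.1$, whatever the number of states.

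Finally, consider the requirement $r_j=1/(4j)$. For each $j$, asking the common resilience $r_j$ of $j$ actuators satisfies case 1 of Theorem 3. No bound with a single tolerance can therefore exclude this requirement. Yet $\sum_j\varepsilon_j=\sum_j2/(4j+1)$ diverges, so it is infeasible once $N$ is large.

### 7.2 Two Spare Actuators

Take two states and four actuators. By Theorem 4, the best slowdown that can be guaranteed for all four is $3+2\sqrt2\approx5.83$.

Suppose instead that two actuators must cause a slowdown of at most $3$, so that $\rho_1=\rho_2=1/2$. With $\rho_3=\rho_4=\rho\ge1/2$, condition (9) reads

$$\frac\pi3+2\arccos\sqrt{\rho/2}+\arccos\rho\le\pi.$$

This is equivalent to $\rho\ge\frac12+\frac1{\sqrt6}$. The best slowdown that can then be guaranteed for the other two actuators is $11+4\sqrt6\approx20.8$.

## 8 Conclusion and Future Work

The resiliences of a driftless system to the loss of its individual actuators draw on one budget, set by the number of spare actuators. A maximum principle for indefinite matrices gave this budget explicitly. Together with a greedy construction, it determines the feasible requirements up to a factor $2+O(\log k/k)$ in $\varepsilon$. For two spare actuators the description is exact.

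Three questions remain open. The best constant in the second inequality of (6) lies between $\gamma_k$ and $(k+1)\gamma_k/2$, and we do not know its order. We also do not know whether, for $k\ge3$, every feasible requirement can be met by unit vectors satisfying (7), as it can for $k=2$. Lastly, we have not treated groups of actuators that fail together.

## Appendix A: Heat Flow of Convex Polynomials

**Lemma 1.** *Let $k\ge2$ and $LF:=(1-s^2)F''-(k-1)sF'$. Let $F_0$ be an even polynomial with $F_0''>0$ on $[-1,1]$. There is a smooth solution of $\partial_tF=LF$ with $F(\cdot,0)=F_0$, which is an even polynomial in $s$ and satisfies:*

1. *$F''(s,t)>0$ for all $s\in[-1,1]$ and $t\ge0$;*
2. *$F(0,t)\to\mathbb EF_0(\xi)$ as $t\to\infty$;*
3. *at $s=1$, $LF=-(k-1)F'$ and $(LF)'\le-(k-1)F'$.*

**Proof.** The operator $L$ preserves the finite-dimensional space of even polynomials of degree at most $\deg F_0$. Set $F:=e^{tL}F_0$.

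On functions of the first coordinate, $L$ is the Laplacian of $\mathbb S^{k-1}$. So $F$ solves the heat equation on this sphere and converges uniformly to its mean, which proves item 2.

Differentiation gives

$$(LF)'=(1-s^2)F'''-(k+1)sF''-(k-1)F',$$

$$(LF)''=(1-s^2)F''''-(k+3)sF'''-2kF''.$$

By the second identity, $e^{2kt}F''$ solves the heat equation on $\mathbb S^{k+3}$ as a function of the first coordinate. Its minimum cannot decrease, which proves item 1. Item 3 follows by setting $s=1$ in $LF$ and in the first identity, and using item 1. ∎

## Appendix B: Measure of Spherical Caps

**Lemma 2.** *Let $k\ge2$. For $0<y<1$,*

$$\frac{y^\alpha}{\gamma_k}\le\mathbb P(1-\xi^2<y)\le\frac{y^\alpha}{\gamma_k\sqrt{1-y}}\qquad\text{and}\qquad\mathbb P(1-\xi^2<y)<y^\alpha .$$

*Moreover, $f_k(\varepsilon)\ge\varepsilon^\alpha/C_k$ for $\varepsilon\in[0,1]$, and $C_k^2\le\pi k(k+1)^2/8\le8^{k-1}$.*

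**Proof.** The variable $1-\xi^2$ has the beta density $(\alpha/\gamma_k)\,y^{\alpha-1}(1-y)^{-1/2}$ on $(0,1)$. Hence

$$y^{-\alpha}\,\mathbb P(1-\xi^2<y)=\frac{\alpha}{\gamma_k}\int_0^1v^{\alpha-1}(1-yv)^{-1/2}\,dv .$$

The right side lies between $1/\gamma_k$ and $1/(\gamma_k\sqrt{1-y})$. It increases strictly with $y$ and equals $1$ at $y=1$. This proves the bounds on the probability.

For $\varepsilon>0$ we obtain

$$f_k(\varepsilon)=\frac1\varepsilon\int_0^\varepsilon\mathbb P(1-\xi^2<y)\,dy\ge\frac{\varepsilon^\alpha}{(\alpha+1)\gamma_k}=\frac{\varepsilon^\alpha}{C_k}.$$

Log-convexity of $\Gamma$ gives $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$, so $\gamma_k^2\le\pi k/2$. Finally, $\pi k(k+1)^2/8$ equals $9\pi/4<8$ at $k=2$, and it grows by a factor of at most $8/3$ when $k$ increases by one. ∎
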